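# The worst-case cost of staying feasible in convex derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex Lipschitz problems in $n$ variables whose objective and constraint are black boxes that cannot be evaluated outside the feasible region. Values are exact, a strictly feasible point and the Lipschitz constants are known, and $\kappa$ denotes the Slater condition number. We give a deterministic derivative-free method that evaluates only strictly feasible points and reaches accuracy $\varepsilon$ with $O(n\kappa\log^2(1/\varepsilon))$ evaluations as $\varepsilon\to0$. For $n\ge3$, $\kappa\ge400$ and small $\varepsilon$, we prove that the squared logarithm cannot be avoided, even if derivatives are available. Randomized methods that stay feasible need $\Omega(\kappa\log^2(1/\varepsilon))$ evaluations in the worst case, and deterministic ones need $\Omega(n\kappa\log^2(1/\varepsilon)/\log n)$. The first bound also holds for deterministic methods that may leave the feasible region a small multiple of $\log(1/\varepsilon)$ times. Thus a linear worst-case rate, which is classical when constraints are relaxable, is impossible for methods that stay feasible.

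## 1. Introduction

This paper concerns the constrained problem

$$
\min f(x)\quad\text{subject to}\quad g(x)\le0, \tag{1.1}
$$

where $f,g:\mathbb R^n\to\mathbb R$ are convex, with known Lipschitz constants $M$ and $G$. Several inequality constraints are covered by taking their maximum. We denote the feasible set by $\mathcal S$ and the optimal value by $f^*$. We are given a point $x_0$ with $g(x_0)<0$, and a radius $R$ such that $\mathcal S$ lies within distance $R$ of $x_0$. The *Slater condition number* is

$$
\kappa=GR/|g(x_0)| .
$$

An *$\varepsilon$-solution* is a point $x\in\mathcal S$ with $f(x)-f^*\le\varepsilon MR$. An evaluation at $x\in\mathcal S$ returns $f(x)$ and $g(x)$. An evaluation at any other point *fails* and returns nothing else.

Constraints of this kind are called unrelaxable [11]. They arise when a simulation or an experiment breaks down at infeasible inputs. The extreme barrier [2] handles them by assigning the value $+\infty$ to such inputs. Brilli, Liuzzi and Lucidi [5] proposed to use the constraint values observed inside the region as well. They combined a logarithmic barrier with a coordinate linesearch and established asymptotic convergence to KKT points for continuously differentiable data. Their approach has been carried over to direct search in [4, 1]. The literature on safe optimization [19, 20, 6] uses known regularity constants to avoid infeasible evaluations altogether, with complexity bounds that are polynomial in $1/\varepsilon$.

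These works leave open how fast a black-box method can converge if it stays inside the feasible region. The natural benchmark is a linear rate. Interior point methods achieve it when a self-concordant barrier is available [16]. When the constraint is relaxable, the center of gravity method [13, 17] needs $O(n\log(\kappa/\varepsilon))$ subgradients, and the order $n\log(1/\varepsilon)$ is optimal [15]. With function values alone, $O(n^2\log n\log(1/\varepsilon))$ evaluations suffice on a known domain [18]. With a membership oracle, $n^2$ evaluations suffice up to logarithmic factors [12]. Nearly quadratic lower bounds in $n$ were recently obtained in [10, 22, 21]. None of these lower bounds restricts the points at which an unknown constraint may be tested.

We show that this restriction changes the rate. Write $L=\log(1/\varepsilon)$.

1. For $n\ge2$ and $\varepsilon\le1/2$, a deterministic derivative-free method finds an $\varepsilon$-solution with $O\big((n\kappa L+n^5\log n)\log(\kappa/\varepsilon)\big)$ evaluations, all strictly feasible (Theorem 4.1).

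The lower bounds require $n\ge3$, $\kappa\ge400$ and $\varepsilon$ below an absolute constant.

2. A randomized method that, with probability $2/3$, finds an $\varepsilon$-solution without a failure needs $\Omega(\kappa L^2)$ evaluations (Theorem 5.2).
3. On some problem, a deterministic method makes $N$ evaluations, $F$ of which fail, with $N+\kappa LF=\Omega(\kappa L^2)$ (Theorem 5.3).
4. A deterministic method that never fails needs $\Omega(n\kappa L^2/\log n)$ evaluations, provided that $\varepsilon\le n^{-C_0}$ for an absolute constant $C_0$ (Theorem 5.4).

Hence, in fixed dimension $n\ge3$, for $\kappa\ge400$ and small $\varepsilon\le1/\kappa$, the complexity of staying feasible is $\Theta(\kappa\log^2(1/\varepsilon))$. For large $N$, the best worst-case error after $N$ evaluations is $\exp(-\Theta(\sqrt{N/\kappa}))$. The lower bounds hold for $C^\infty$ problems, with no bound on their curvature, even if a successful evaluation also returns all derivatives. We are not aware of an earlier lower bound that grows faster than $\log(1/\varepsilon)$ for convex problems of fixed dimension in this model.

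Several of our tools are borrowed. Steps proportional to the constraint value are standard in safe optimization [19, 20]. Replacing a subgradient by a wide cone of non-improving directions is an idea of [15, 18]. Resisting oracles with orthogonal directions come from [15, 14], and local smoothing of hard instances was used in [7]. The new ingredient is the geometry of the hard problems. Their feasible region has a flat face with a curved rim, and the objective gives information only very close to that face. Because the rim is curved, each new piece of information lies outside the convex hull of the points visited so far. The method must therefore approach the face about $L$ times, and each safe approach costs about $\kappa L$ evaluations.

Section 2 fixes the notation and recalls a known result. Section 3 analyzes the two procedures on which the method is built, and Section 4 presents the method itself. The lower bounds are proved in Section 5. Section 6 lists what remains open, and Appendix A contains two technical results.

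## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for the closed ball. Logarithms are natural. After a translation and a rescaling, we may take $x_0=0$ and $M=G=R=1$.

**Definition 2.1 (problem class).** The class $\mathcal P(n,\kappa)$ consists of the pairs $(f,g)$ of convex 1-Lipschitz functions on $\mathbb R^n$ with $g(0)\le-1/\kappa$ and $\mathcal S\subseteq B(0,1)$.

**Definition 2.2 (methods).** A *method* knows $n$, $\kappa$ and $\varepsilon$. It chooses each evaluation point as a function of the earlier answers and, if it is randomized, of a random seed. It returns one of the points it has evaluated. It is *interior* on a class if none of its evaluations fails on any problem of that class.

Requiring the output to be evaluated changes the count by at most one. Arithmetic is exact, and only evaluations are counted.

For a convex body $Q$, let $\langle\cdot,\cdot\rangle_Q$ be the inner product given by the inverse covariance matrix of the uniform distribution on $Q$. Part (a) of the next result is from [9]. Part (b) follows from [3, Theorem 3], by which a half-space containing a point at $Q$-distance $\theta$ from the centroid contains a fraction at least $1/e-\theta$ of the volume.

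**Proposition 2.3.** Let $Q\subset\mathbb R^n$ be a convex body with centroid $c$.

(a) Every $x\in Q$ satisfies $\|x-c\|_Q\le n+1$.

(b) If $\|\nu\|_Q=1$, then $\{x\in Q:\langle\nu,x-c\rangle_Q\le1/10\}$ has at most $3/4$ of the volume of $Q$.

## 3. Walking to a point and polling around it

In this section and the next, $n\ge2$, $0<\varepsilon\le1/2$ and $(f,g)\in\mathcal P(n,\kappa)$. We set

$$
\delta=\frac{\varepsilon}{8\kappa},\qquad \alpha=\frac1{60\,n^{3/2}} .
$$

The first procedure moves toward a target point without leaving the feasible region.

> **Walk $(c)$.**
>
> **Step 1.** Set $x=0$ and evaluate at $x$.
>
> **Step 2.** If $x=c$ or $g(x)>-\delta$, return $x$.
>
> **Step 3.** Move $x$ toward $c$ by the distance $\min\{\|c-x\|,-g(x)/2\}$, evaluate at $x$, and go to Step 2.

The second procedure works in a given inner product $\langle\cdot,\cdot\rangle_*$. It looks for a direction along which a convex function $\varphi$ does not decrease.

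> **Poll $(\varphi,x,h)$.**
>
> **Step 1.** Take an orthonormal basis $e^1,\dots,e^n$. Let $p$ maximize $\varphi(x+p)$ among the vectors $\pm he^i$.
>
> **Step 2.** Take an orthonormal basis $b^1,\dots,b^{n-1}$ of $p^\perp$. Evaluate $\varphi(x+p')$ at the vectors $p'=(1-\alpha^2)p\pm\alpha\|p\|_*b^i$.
>
> **Step 3.** If $\varphi(x+p')>\varphi(x+p)$ for some $p'$, replace $p$ by $p'$ and go to Step 2. Otherwise return $y=x+p$ and $\nu=p/\|p\|_*$.

### 3.1. Complexity analysis

**Proposition 3.1.** Walk uses at most $2\kappa L+16\kappa+3$ evaluations, all at points where $g\le-\delta/2$. The returned point satisfies one of the following:

(i) $x=c$ and $g(x)\le-\delta$;

(ii) $g(x)>-\delta$ and $c=(1+\mu)x$ for some $\mu\ge0$.

*Proof.* A step starts where $g\le-\delta$ and reduces $|g|$ by at most one half. This proves the bound on $g$. The alternatives follow from Step 2, since $g(0)<-\delta$.

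Let $\ell\le1$ be the length of the part of the ray through $c$ that lies in $\mathcal S$. By convexity, points on that part satisfy

$$
-g(x)\ge(1-\|x\|/\ell)/\kappa\ge(\ell-\|x\|)/\kappa .
$$

Hence every step but the last multiplies $\ell-\|x\|$ by at most $1-1/(2\kappa)$. After $\lceil2\kappa L\rceil$ steps this quantity is at most $\varepsilon$. Every step but the last also has length at least $\delta/2$, so at most $2\varepsilon/\delta+1=16\kappa+1$ further steps are possible. ∎

**Proposition 3.2.** Poll uses $O(n^4\log n)$ evaluations, all within $*$-distance $h$ of $x$. Let $c=(1+\mu)x$ with $\mu\ge0$ and $(1+\mu)h\le1/20$. Suppose that $\mu=0$ or $\varphi(0)\le\varphi(y)$. Then

$$
\|z-c\|_*\le2n\ \text{ and }\ \langle\nu,z-c\rangle_*>1/10\quad\Longrightarrow\quad\varphi(z)\ge\varphi(y). \tag{3.1}
$$

*Proof.* Each replacement of $p$ multiplies $\|p\|_*^2$ by $1-\alpha^2+\alpha^4\le1-3\alpha^2/4$. After a replacement, $\varphi(x+p)$ exceeds all the values found in Step 1. So $p$ lies outside the convex hull of the vectors $\pm he^i$, and $\|p\|_*^2>h^2/n$. There are therefore $O(\alpha^{-2}\log n)$ replacements, each costing fewer than $2n$ evaluations.

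Let $\mathcal C$ be the convex cone of nonnegative multiples of the vectors $y-w$ with $\varphi(w)\le\varphi(y)$. By convexity, $\varphi(y+d)\ge\varphi(y)$ for all $d\in\mathcal C$.

The last poll points have values at most $\varphi(y)$. Their convex hull contains $y-\alpha^2p+b$ for every $b\perp p$ with $\|b\|_*\le\alpha\|p\|_*/\sqrt n$. Hence $\mathcal C$ contains every $d$ with

$$
\langle\nu,d\rangle_*\ge\alpha\sqrt n\,\|d\|_* .
$$

It also contains $\mu y$, by assumption.

Take $z$ as in (3.1) and set $d=z-(1+\mu)y$. Since $\|(1+\mu)y-c\|_*\le1/20$, we have $\langle\nu,d\rangle_*>1/20$ and $\|d\|_*\le3n$. As $3n\cdot\alpha\sqrt n=1/20$, it follows that $d\in\mathcal C$. Thus $z-y=\mu y+d\in\mathcal C$. ∎

## 4. The main algorithm

The method maintains a localization set and walks toward its centroid. It cuts with the objective if the centroid is reached, and with the constraint otherwise.

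> **Algorithm WPC (walk, poll, cut).**
>
> **Data.** $Q_0=B(0,1)$.
>
> **For** $k=0,\dots,\lceil4n\log(4\kappa/\varepsilon)\rceil-1$ **do**
>
> **Step 1.** Let $c$ be the centroid of $Q_k$, and compute $x$ by Walk $(c)$. In case (i) of Proposition 3.1, set $\varphi=f$ and $\mu=0$. In case (ii), set $\varphi=g$ and define $\mu$ by $c=(1+\mu)x$.
>
> **Step 2.** Choose $h>0$ such that $(1+\mu)h\le1/20$ and the $Q_k$-ball of radius $h$ has Euclidean radius at most $\delta/4$. Compute $y,\nu$ by Poll $(\varphi,x,h)$ in the inner product of $Q_k$.
>
> **Step 3.** Set $Q_{k+1}=\{z\in Q_k:\langle\nu,z-c\rangle_{Q_k}\le1/10\}$.
>
> **Endfor.** Return the evaluated point with the smallest value of $f$.

### 4.1. Complexity analysis

**Theorem 4.1.** Let $n\ge2$ and $0<\varepsilon\le1/2$. On every problem in $\mathcal P(n,\kappa)$, Algorithm WPC evaluates only strictly feasible points. It returns an $\varepsilon$-solution after

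$$
O\Big(\big(n\kappa\log(1/\varepsilon)+n^5\log n\big)\log(\kappa/\varepsilon)\Big)
$$

evaluations.

*Proof.* The count follows from Propositions 3.1 and 3.2. The poll points satisfy $g\le-\delta/2+\delta/4<0$.

Let $x^*$ be a minimizer and let $T=B\big((1-\varepsilon/2)x^*,\,2\delta\big)$. By convexity and Lipschitz continuity, every point of $T$ satisfies

$$
g\le-\frac{\varepsilon}{2\kappa}+2\delta=-2\delta,\qquad f\le f^*+\varepsilon .
$$

In particular $T\subset Q_0$. By Proposition 2.3(b), the last localization set has smaller volume than $T$. So some iteration removes a point $z\in T$.

Suppose that this iteration has $\varphi=g$. Then $g(y)>-5\delta/4>g(0)$. Propositions 2.3(a) and 3.2 give $g(z)>-5\delta/4$, a contradiction. Hence $\varphi=f$, and the same propositions give $f(y)\le f(z)\le f^*+\varepsilon$. ∎

For comparison with Theorem 5.3, we record that a linear rate is attainable when failures are unlimited. The argument is of a classical type.

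**Proposition 4.2.** For fixed $n\ge2$ and $\kappa$, a deterministic derivative-free method finds an $\varepsilon$-solution of every problem in $\mathcal P(n,\kappa)$ with $O(\log(1/\varepsilon))$ evaluations, failed ones included.

*Proof.* Let $Q$ be the intersection of $\mathcal S$ with known half-spaces, so that one evaluation decides membership in $Q$. Suppose that we know a Euclidean structure in which $B(b,\rho)\subseteq Q\subseteq B(b,D\rho)$. Initially $Q=\mathcal S$ and $D=\kappa$.

Evaluate on a cubic grid of mesh $\rho/(3\sqrt n)$ in the outer ball. The number of points depends only on $n$ and $D$. The convex hull $P$ of the grid points in $Q$ contains $b+\frac23(Q-b)$. By John's theorem [8], there are a point $c$ and a Euclidean structure in which $B(c,1)\subseteq P\subseteq B(c,n)$. In this structure $Q\subseteq B(c,2n)$.

Run Poll $(f,c,1/20)$ and cut as in Step 3. The cut removes a fraction of the volume that is bounded below in terms of $n$. It retains $B(c-\nu/2,1/2)$, so the construction can be repeated with $D=4n+1$. After $O(\log(1/\varepsilon))$ cuts, a point of the ball $T$ has been removed. Proposition 3.2 then gives $f(y)\le f^*+\varepsilon$. ∎

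## 5. Lower bounds

Throughout this section, $n\ge3$, $\kappa\ge400$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. We write $c_0$ and $C_0$ for positive absolute constants. Let $\mathcal P^\infty(n,\kappa)$ be the set of $C^\infty$ problems in $\mathcal P(n,\kappa)$. A successful evaluation may now return the derivatives of $f$ and $g$ of all orders.

### 5.1. Test problems

Let $d=n-2$ and write $x=(v,w,s)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Set

$$
\eta=16/\kappa\le1/25,\qquad t=\varepsilon^{1/2},\qquad\tau_0=\varepsilon^{1/4},
$$

$$
K=\{x:\ \|v\|^2\le w\le1,\ \ t/2\le s\le1\},\qquad x_0=(0,\tfrac12,\tfrac12).
$$

Let $g_K$ be the signed distance to the boundary of $K$, negative inside. It is convex and 1-Lipschitz. Put $g_0=\max\{g_K,-\eta s\}$, so that $\{g_0\le0\}=K$ and $g_0(x_0)=-\eta/2$.

A *test problem* has the form

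$$
f=\max\{s-t,\ \text{pieces}\},\qquad g=\max\{g_0,\ \text{walls}\}.
$$

The *pieces* are finitely many affine functions that are 1-Lipschitz and at most $t/2$ on $K$. The *walls* are finitely many affine functions that are 2-Lipschitz and at most $-\eta/2$ at $x_0$.

The method is run on the convolutions of $f$ and $g$ with a smooth symmetric probability kernel of small radius $\sigma$. Translate $x_0$ to the origin, divide $x$ and $f$ by 2, and divide $g$ by 4. For $\sigma\le\eta/8$, the result belongs to $\mathcal P^\infty(n,\kappa)$. We work in the unscaled variables, in which the required accuracy is $2\varepsilon$.

By a *margin* we mean a positive number that depends only on $n$, $\kappa$ and $\varepsilon$. A new piece or wall is *hidden* at $x$ if its value there lies a margin below the maximum of the terms already present. We take $\sigma$ small compared with $\varepsilon$ and with all the margins used below. Convolution is local, and it increases our convex functions by at most $2\sigma$ and never decreases them. We therefore have the following properties, stated for the unsmoothed $f$ and $g$.

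* **(P1)** Adding terms that are hidden at $x$ does not change the answer at $x$.
* **(P2)** An evaluation fails wherever $g>0$, and in particular outside $K$.
* **(P3)** If at some point $f\le-3\varepsilon$ and $g$ is a margin below zero, then every $\varepsilon$-solution has $f<0$.
* **(P4)** At a point of $K$ with $s\ge2t$, we have $f>0$ and all pieces are hidden.
* **(P5)** A wall $W$ is hidden at $x\in K$ if $W(x)\le-2\eta s$. Indeed, $W(x)\le g_0(x)-\eta t/2$ in that case.

For $a\in\mathbb R^d$ with $\|a\|\le1$, define the affine function

$$
q_a(x)=w-2\langle a,v\rangle+\|a\|^2=\|v-a\|^2+(w-\|v\|^2).
$$

Its gradient has norm at most 3. On $K$, the number $\sqrt{q_a}$ is the distance from $(v,\sqrt{w-\|v\|^2})$ to $(a,0)$. Hence, on $K$,

$$
\|v-a\|^2\le q_a\le4,\qquad\big|\sqrt{q_a}-\sqrt{q_b}\big|\le\|a-b\|. \tag{5.1}
$$

To apply (P3), we shall use the points $x^*(a,\rho)=(a,\ \|a\|^2+\rho^2/2,\ 3t/4)$.

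The next two theorems use a tree of test problems. Fix a unit vector $e\in\mathbb R^d$, and set

$$
J=\Big\lfloor\frac{L}{100\log100}\Big\rfloor,\qquad\rho_j=100^{-j},\qquad\omega_j=t\rho_j,\qquad m=\Big\lfloor\frac L{20\eta}\Big\rfloor .
$$

Then $\rho_J\ge\varepsilon^{0.01}$ and

$$
\tau_0(1-2\eta)^m\ge\varepsilon^{0.4}>2t. \tag{5.2}
$$

The root of the tree is $0\in\mathbb R^d$ and has level 1. A node $a$ of level $j<J$ has the four children $a+\beta\rho_je$, where $\beta\in\{\pm\frac12,\pm\frac34\}$. The *zone* of a node $a$ of level $j$ is

$$
Z(a)=\{x\in K:\ q_a(x)<100\rho_j^2\}.
$$

An *entry* at $a$ is a point of $K$ with $s<2t$ and $q_a<2\rho_j^2$. A path $a_1,\dots,a_J$ from the root defines the pieces

$$
p_j=\omega_j\,(q_{a_j}-\rho_j^2),\qquad j=1,\dots,J .
$$

The walls will have the form $\tau\ell-s$, where $0<\tau\le\tau_0$ and $\ell=\lambda-q_b/\rho_j^2$ with $\lambda\le100$ and $\|b\|\le1$. For small $\varepsilon_0$, these pieces and walls meet the requirements of a test problem.

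**Proposition 5.1.**

(i) The zones of the children of a node $a$ of level $j$ are disjoint, and $q_a<\frac34\rho_j^2$ on each of them.

(ii) If $x\in K$ is not an entry at $a_j$, then $f(x)>0$ and all pieces $p_i$ with $i>j$ are hidden at $x$.

(iii) We have $f(x^*(a_J,\rho_J))\le-3\varepsilon$.

*Proof.* On the zone of a child $a'$ we have $\sqrt{q_{a'}}<\rho_j/10$. The children are at least $\rho_j/4$ apart and lie within $3\rho_j/4$ of $a$. So (i) follows from (5.1). In particular, the zones along a path are nested, and $\|a_i-a_j\|\le\rho_j$ for $i>j$.

For (ii), the case $s\ge2t$ is (P4). Otherwise $q_{a_j}\ge2\rho_j^2$, and for $i>j$,

$$
p_j\ge\tfrac13\omega_j(q_{a_j}+\rho_j^2),\qquad p_i\le\omega_iq_{a_i}\le\tfrac1{50}\omega_j(q_{a_j}+\rho_j^2).
$$

At the point in (iii), we have $s-t=-t/4$ and, by (i), $p_j\le-\omega_j\rho_j^2/4$ for every $j$. Finally, $\omega_J\rho_J^2\ge\varepsilon^{0.53}$. ∎

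### 5.2. Randomized methods

**Theorem 5.2.** Let $n\ge3$, $\kappa\ge400$ and $\varepsilon\le\varepsilon_0$. Suppose that on every problem in $\mathcal P^\infty(n,\kappa)$, with probability at least $2/3$, a randomized method returns an $\varepsilon$-solution after at most $N$ evaluations, none of which fails. Then

$$
N\ge c_0\,\kappa\log^2(1/\varepsilon).
$$

*Proof.* Suppose that $N\le(J-1)m/200$, and stop the method after $N$ evaluations. Run it on the test problem given by a uniformly random path, without walls.

For $j<J$, let $E_j$ be the list of evaluations in $Z(a_j)$ up to and including the first entry at $a_j$. If there is no entry, $E_j$ lists all evaluations in $Z(a_j)$. By Proposition 5.1(ii) and (P1), $E_j$ is determined by the seed and by $a_1,\dots,a_j$. Given these, each of its points lies in $Z(a_{j+1})$ with probability at most $1/4$. The sets $Z(a_j)\setminus Z(a_{j+1})$ are disjoint, so

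$$
N\ge\frac34\sum_{j<J}\mathbb E|E_j| .
$$

Hence some $j$ has $\mathbb E|E_j|\le m/150$, and for this $j$ we have $\Pr(|E_j|>m/10)\le1/15$.

By (P3) and Proposition 5.1, every $\varepsilon$-solution is an entry at $a_j$. So, with probability at least $2/3-1/15=3/5$, the run contains an entry at $a_j$ and $|E_j|\le m/10$. Fix such a run.

Let $\ell=100-q_{a_j}/\rho_j^2$, and consider the walls

$$
W_i=\tau_0(1-2\eta)^i\,\ell-s,\qquad i=1,\dots,m .
$$

By (5.2), every $W_i$ is positive at an entry. For each $i$, consider the first evaluation point in $K$ at which $W_i>-2\eta s$. It has $\ell>0$ and comes no later than the first entry, so it belongs to $E_j$.

By (P5), the run on the problem with the additional wall $W_i$ reaches the same point. That evaluation fails unless $-2\eta s<W_i\le0$ there. At any given point, these two inequalities hold for at most one $i$. Thus a failure occurs for at least $9m/10$ of the indices $i$.

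For a random path and a uniformly random $i$, the probability of a failure is therefore at least $\frac35\cdot\frac9{10}>\frac13$. Some fixed problem then violates the hypothesis. Hence $N>(J-1)m/200$, which is of order $\kappa L^2$. ∎

### 5.3. Methods that may fail

The line search of [5] may try an infeasible point and then reject it. The next result covers such methods.

**Theorem 5.3.** Let $n\ge3$, $\kappa\ge400$ and $\varepsilon\le\varepsilon_0$. Suppose that a deterministic method returns an $\varepsilon$-solution on every problem in $\mathcal P^\infty(n,\kappa)$. Then on one of these problems it makes $N$ evaluations, $F$ of which fail, with

$$
N+\kappa\log(1/\varepsilon)\,F\ \ge\ c_0\,\kappa\log^2(1/\varepsilon).
$$

*Proof.* Attach to each node $a$ of level $j$ the two affine functions

$$
\ell^\pm=19-q_{a\pm4\rho_je}/\rho_j^2 .
$$

They have three properties on $K$.

(a) They are positive only in $Z(a)$, by (5.1) and $\sqrt{19}+4<10$.

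(b) At an entry at $a$, one of them exceeds 1. Indeed, $q_{a\pm4\rho_je}=q_a\mp8\rho_j\langle e,v-a\rangle+16\rho_j^2$, which is below $18\rho_j^2$ for one choice of sign.

(c) Each of them is negative on the zones of the two children on the opposite side of $a$. There we have $\sqrt{q_{a\pm4\rho_je}}\ge4.4\rho_j>\sqrt{19}\,\rho_j$.

We build a path and a set of walls while the method runs, in stages $j=1,\dots,J-1$. In stage $j$, the answers come from the pieces $p_1,\dots,p_j$ and the walls added so far. Some evaluation points are *recorded*. For each attached function $\ell$, let $\theta_\ell$ be the minimum of $\tau_0$ and of the ratios $s/\ell$ at the recorded points where $\ell>0$.

A new evaluation point $x$ is treated as follows.

* If $g(x)>0$, the evaluation fails and $x$ is not recorded.
* Otherwise, suppose that $(1-2\eta)\theta_\ell\,\ell(x)>s$ for some $\ell$ attached to $a_j$ or to one of its descendants. We add the wall $(1-2\eta)\theta_\ell\,\ell-s$, report a failure, and end the stage. The point is not recorded. By (P5), the new wall is hidden at all recorded points.
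* In the remaining case, we answer and record $x$. The stage ends if $Z(a_j)$ now contains $m$ recorded points.

When a stage ends, we choose $a_{j+1}$. If a wall has just been added, (a), (c) and Proposition 5.1(i) provide at least two children on whose zones its function $\ell$ is nonpositive. We take the one of these whose zone has the fewest recorded points. If no wall has been added, we choose in the same way among all four children. Thus every stage begins with at most $m/2$ recorded points in its zone. It therefore contains a failure or at least $m/2$ evaluations.

We claim that no point recorded in stage $j$ is an entry at $a_j$. The two functions attached to $a_j$ have been tested at every recorded point since the first stage. So each recorded point multiplies their values $\theta_\ell$ by at least $1-2\eta$, and by (a) only points of $Z(a_j)$ can change them. By (5.2), both values remain above $2t$ throughout stage $j$. By (b), an entry would bring one of them below $2t$. This proves the claim.

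By Proposition 5.1(ii), later pieces are hidden at all recorded points, and $f>0$ there. Failed evaluations still fail when walls are added. Hence all answers agree with the final test problem.

If the method stops before stage $J-1$ ends, complete the path arbitrarily. Every wall is at most $-s$ on $Z(a_J)$, so (P3) applies at $x^*(a_J,\rho_J)$. The returned point is then not an $\varepsilon$-solution. Consequently all $J-1$ stages are completed, and $F+2N/m\ge J-1$. The theorem follows. ∎

### 5.4. Dependence on the dimension

**Theorem 5.4.** Let $n\ge3$, $\kappa\ge400$ and $\varepsilon\le n^{-C_0}$. Suppose that a deterministic method is interior on $\mathcal P^\infty(n,\kappa)$ and returns an $\varepsilon$-solution on every problem of this class. Then on some problem of the class it makes at least

$$
c_0\,\frac{n\kappa\log^2(1/\varepsilon)}{\log n}
$$

evaluations.

*Proof.* We use test problems without walls, and new parameters:

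$$
k=\lceil d/2\rceil,\qquad\gamma=10^{-4}k^{-3},\qquad J=\Big\lfloor\frac L{100\log(1/\gamma)}\Big\rfloor,
$$

$$
\rho_j=(\gamma/2)^j,\qquad\omega_j=t\gamma^{3j},\qquad r=\Big\lfloor\frac{kL}{30\eta}\Big\rfloor .
$$

For large $C_0$ we have $J\ge1$. For $j\le J$ we also have $\rho_j^2\ge\varepsilon^{0.04}$ and

$$
\gamma\omega_j\rho_j^2\ge3\varepsilon,\qquad\frac{12\eta\tau_0r}{\rho_j^2}\le\frac\gamma{16},\qquad\frac{\gamma\tau_0}{32t}\ge\varepsilon^{-1/8}. \tag{5.3}
$$

*The stages.* Stage $j$ has a center $a_j$, with $a_1=0$. In this stage we write

$$
u=(v-a_j)/\rho_j,\qquad q=q_{a_j}/\rho_j^2,\qquad Z_j=\{x\in K:\ q<1\}.
$$

The stage ends when $Z_j$ contains $r$ evaluation points, including those of earlier stages. Its pieces are $\omega_j\rho_j^2P_i$, where

$$
P_0=32q/\gamma-2,\qquad P_i=\langle b_i,u\rangle+(k+2-i)\gamma\quad(i\ge1),
$$

and $b_1,b_2,\dots$ are orthonormal vectors in $\mathbb R^d$.

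The stage starts with $P_0$, with $P_1$ for an arbitrary unit vector $b_1$, and with the subspace $V=\{0\}$. Proposition A.2, applied to $Z_j$, associates a vector $y$ with each evaluation point. Suppose that a new point has $s<2t$ and $\operatorname{dist}(y,V)>\gamma/16$. Before answering, we add $y$ to $V$ and introduce the next piece $P_i$, with $b_i$ orthogonal to $V$ and to $b_1,\dots,b_{i-1}$.

At most $k-1$ such additions occur. Indeed, by (5.3), each added vector $\tau_0y/s$ is at distance more than $\varepsilon^{-1/8}$ from the span of the earlier ones. So $k$ of them would span a parallelepiped of volume greater than $e^{kL/8}$. Proposition A.2(b) bounds that volume by $(1-2\eta)^{-r}\le e^{kL/10}$. Therefore $i\le k$, and $b_i$ exists because $2(i-1)<d$.

*Consistency within a stage.* Let $x$ be evaluated in stage $j$, and let $P_i$ be the last piece introduced before it is answered. If $s\ge2t$, property (P4) applies. So assume that $s<2t$.

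If $q>\gamma/8$, then $P_0\ge1+8q/\gamma$. Every other $P_l$ is at most $\sqrt q+(k+1)\gamma\le0.51+q/2$, so it is hidden.

If $q\le\gamma/8$, then Proposition A.2(a) and (5.3) give

$$
\operatorname{dist}(u,V)\le\frac\gamma{16}+\frac\gamma8+\frac\gamma{16}=\frac\gamma4 .
$$

All $b_l$ with $l\ge i$ are orthogonal to the current $V$. Hence $P_i\ge\gamma$, and $P_l\le P_i-\gamma/2$ for $l>i$.

In both cases, the later pieces of the stage are hidden at $x$. Moreover, some piece already present has value at least

$$
\tfrac12\gamma\,\omega_j\big(\rho_j^2+q_{a_j}(x)\big)>0 . \tag{5.4}
$$

*Passing to the next stage.* The two candidates for $a_{j+1}$ are

$$
a_j+\rho_j\Big(-2(k+2)\gamma\sum_ib_i\pm\gamma b_1\Big),
$$

where the sum runs over the vectors introduced in stage $j$. By (5.1), the two corresponding sets $Z_{j+1}$ are disjoint. On each of them,

$$
q\le64k^3\gamma^2\le\gamma/32,\qquad\langle b_i,u\rangle\le-2(k+2)\gamma+\tfrac32\gamma .
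$$

So both lie in $Z_j$, and all $P_i$ with $i\ge0$ are at most $-\gamma$ on them. We choose the candidate whose set contains fewer evaluation points. The next stage then begins with at most $r/2$ such points, and so every completed stage contains at least $r/2$ evaluations.

*Consistency across stages.* On $K$, every piece of stage $l$ is at most $(32/\gamma)\,\omega_l(\rho_l^2+q_{a_l})$. This is below $t/2$, and the pieces are 1-Lipschitz, as required. For $l>j$ we have $\|a_l-a_j\|\le\rho_j$, so by (5.1) this bound is at most

$$
96\gamma^2\omega_j(\rho_j^2+q_{a_j})\le\tfrac14\gamma\,\omega_j(\rho_j^2+q_{a_j}).
$$

Comparison with (5.4) shows that pieces of later stages are hidden at all points of stage $j$. Thus all answers agree with the final problem, and $f>0$ at every point evaluated during the stages.

*Conclusion.* Suppose that the method stops during stage $j\le J$. Choose $a_{j+1}$ as above and add no more pieces. The point $x^*(a_{j+1},\rho_{j+1})$ lies in $Z_{j+1}$, so $f\le-3\varepsilon$ there by (5.3). By (P3), the output is not an $\varepsilon$-solution. The method must therefore complete $J$ stages, which takes at least $Jr/2$ evaluations. Since $k\ge n/4$ and $\log(1/\gamma)=O(\log n)$, the bound follows. ∎

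## 6. Concluding remarks

For convex Lipschitz problems in fixed dimension $n\ge3$, with $\kappa\ge400$ and small $\varepsilon\le1/\kappa$, staying feasible costs $\Theta(\kappa\log^2(1/\varepsilon))$ evaluations. Randomization and derivatives do not change this order. For deterministic methods, Theorems 4.1 and 5.4 agree up to a factor $\log n$ when, in addition, $\varepsilon\le n^{-C_0}$ and $\kappa\log(1/\varepsilon)\ge n^4\log n$.

Theorem 5.3 and Proposition 4.2 describe the role of failures for deterministic methods, with $n$ and $\kappa$ fixed. A small multiple of $\log(1/\varepsilon)$ failures leaves the order unchanged, whereas a large multiple restores the linear rate.

Algorithm WPC requires centroids of convex bodies, and we make no claim about its practical performance. The factor $\log n$, the dependence on $n$ for randomized methods, and the planar case remain open. Our lower bounds also do not cover classes with a known bound on the curvature of the constraint, for which longer safe steps are possible.

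## Appendix A. Technical results

We use the notation of Section 5.1. Let $x_1,x_2,\dots$ be the evaluation points of a deterministic method that is interior on $\mathcal P^\infty(n,\kappa)$. Let $x_0$ be the starting point, and let $s_i$ be the last coordinate of $x_i$. We assume that, at every moment, the answers given so far agree with some test problem without walls. In particular, all the points $x_i$ lie in $K$.

**Proposition A.1.** For each $i\ge1$ there are convex weights $\lambda_0,\dots,\lambda_{i-1}$ and a vector $\zeta$ such that

$$
x_i=\sum_{l<i}\lambda_lx_l+\zeta,\qquad\|\zeta\|\le2\eta\sum_{l<i}\lambda_ls_l . \tag{A.1}
$$

*Proof.* It suffices to show that $x_i$ lies in the convex hull of the balls $B(x_l,2\eta s_l)$ with $l<i$. If it does not, there is an affine function $W$ with unit gradient that is positive at $x_i$ and nonpositive on these balls. Then $W(x_l)\le-2\eta s_l$ for all $l<i$. So $W$ is an admissible wall, and by (P5) it is hidden at all earlier points. On the problem with this wall, the method again evaluates at $x_i$, and that evaluation fails. This is a contradiction. ∎

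**Proposition A.2.** Let $\|a\|\le1$ and $0<\rho\le1$. Put $u=(v-a)/\rho$, $q=q_a/\rho^2$ and $Z=\{x\in K:q<1\}$. Let $r_i$ be the number of indices $l\le i$ with $x_l\in Z$. There are vectors $y_i\in\mathbb R^d$, each depending only on $x_0,\dots,x_i$, with the following properties.

(a) $\|u(x_i)-y_i\|\le q(x_i)+12\eta\tau_0r_i/\rho^2$.

(b) For $1\le k\le d$, any $k$ of the vectors $\tau_0y_l/s_l$ with $l\le i$ span a parallelepiped of $k$-dimensional volume at most $(1-2\eta)^{-r_i}$.

*Proof.* Fix a representation (A.1) for each $i\ge1$, and define

$$
y_i=\begin{cases}0,&x_i\notin Z,\\ u(x_i),&x_i\in Z,\ s_i\ge\tau_0,\\ \sum_{l<i}\lambda_ly_l,&x_i\in Z,\ s_i<\tau_0 .\end{cases}
$$

The point $x_0$ falls under one of the first two cases. The last coordinate of (A.1) gives

$$
\sum_{l<i}\lambda_ls_l\le\frac{s_i}{1-2\eta}. \tag{A.2}
$$

We prove (a) by induction. In the first case, $q\ge1$ and $q\ge\|u\|^2$, so $\|u\|\le q$. The second case is immediate.

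In the third case, $r_i=r_{i-1}+1$, and $\|\zeta\|\le3\eta\tau_0$ by (A.2). The maps $u$ and $q$ are affine, with Lipschitz constants at most $1/\rho^2$ and $3/\rho^2$. Hence

$$
\begin{aligned}
\|u(x_i)-y_i\|&\le\sum_{l<i}\lambda_lq(x_l)+\frac{12\eta\tau_0r_{i-1}+\|\zeta\|}{\rho^2}\\
&\le q(x_i)+\frac{12\eta\tau_0r_{i-1}+4\|\zeta\|}{\rho^2},
\end{aligned}
$$

which gives (a).

For (b), put $\xi_l=\tau_0y_l/s_l$. Let $D_i$ be the largest $k$-dimensional volume spanned by $k$ vectors from $B(0,1)\cup\{\xi_0,\dots,\xi_i\}$, and let $D_{-1}=1$. In the first two cases $\|\xi_i\|\le1$, so $D_i=D_{i-1}$. In the third case,

$$
\xi_i=\sum_{l<i}\frac{\lambda_ls_l}{s_i}\,\xi_l ,
$$

and by (A.2) the coefficients sum to at most $(1-2\eta)^{-1}$. The volume is a seminorm in each spanning vector, and it vanishes if a vector is repeated. Thus $D_i\le D_{i-1}/(1-2\eta)$. The third case occurs only at points of $Z$, which proves (b). ∎

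## References

[1] C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva, and C. Tribes, *A penalty-interior point method combined with MADS for equality and inequality constrained optimization*, arXiv:2601.20811, 2026.

[2] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM J. Optim., 17 (2006), pp. 188–217.

[3] D. Bertsimas and S. Vempala, *Solving convex programs by random walks*, J. ACM, 51 (2004), pp. 540–556.

[4] A. Brilli, A. L. Custódio, G. Liuzzi, and E. J. Silva, *Nonlinear derivative-free constrained optimization with a penalty-interior point method and direct search*, preprint, 2024.

[5] A. Brilli, G. Liuzzi, and S. Lucidi, *An interior point method for nonlinear constrained derivative-free optimization*, arXiv:2108.05157, 2021.

[6] B. Guo, Y. Jiang, G. Ferrari-Trecate, and M. Kamgarpour, *Safe zeroth-order optimization using quadratic local approximations*, arXiv:2303.16659, 2023.

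[7] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[8] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187–204.

[9] R. Kannan, L. Lovász, and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom., 13 (1995), pp. 541–559.

[10] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[11] S. Le Digabel and S. M. Wild, *A taxonomy of constraints in black-box simulation-based optimization*, Optim. Eng., 25 (2024), pp. 1125–1143.

[12] Y. T. Lee, A. Sidford, and S. S. Vempala, *Efficient convex optimization with membership oracles*, arXiv:1706.07357, 2017.

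[13] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), pp. 286–290.

[14] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[17] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965), pp. 395–398.

[18] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, 59 (1996), pp. 69–74.

[19] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, *Safe exploration for optimization with Gaussian processes*, in Proc. ICML, 2015.

[20] I. Usmanova, Y. As, M. Kamgarpour, and A. Krause, *Log barriers for safe black-box optimization with application to safe reinforcement learning*, J. Mach. Learn. Res., 25 (2024).

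[21] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215, 2026.

[22] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, *Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization*, arXiv:2607.16558, 2026.
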